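# The Computational Price of Recommending with Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users' reward parameters share a $k$-dimensional subspace of $\mathbb R^b$, a recommendation engine would like to match the *skyline* agent that is told the subspace. With a bounded number of arms per round, $b$ users are statistically enough to do so. Known efficient algorithms, however, need random or specially shaped decision sets. We show that some such restriction is necessary, assuming that continuous learning with errors is exponentially hard. For every polynomial-time agent and every polynomial number of users, there is a constant $k$ for which the agent's regret exceeds the skyline by a power of $b$. This holds with two arms per round, $k$ orthogonal user types, and decision sets fixed in advance. We then give an algorithm that matches the skyline for arbitrary decision sets of bounded size when users arrive one after another. It runs in polynomial time for each fixed $k$. In that setting, the time and number of users needed to reach the skyline therefore lie between $b^{\Omega(\sqrt k/\log k)}$ and $b^{O(k)}$.

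## 1 Introduction

A service with many users should not have to learn each of them from scratch. Durvasula, Wang and Kominers [1] make this idea precise for linear bandits. After accounting for what other services already recommend, each user is described by $k$ idiosyncratic coordinates, although arms have $b\gg k$ features. An agent who knows the relevant subspace pays for $k$ dimensions per user. The aim of [1], and of the wider literature on multi-task bandits, is to approach this skyline without being told the subspace.

Consider a takeout service whose customers come in $k$ types. Each evening it suggests one of two restaurants that can currently deliver to a given customer. The service does not choose which restaurants are available, and a customer's options may be related to their tastes. With $U\ge b$ customers and $H$ rounds, exhaustive search gives regret $\tilde O(\sqrt{kUH})$. The efficient methods that approach the skyline do not cover this example. They explore with arms of their own design, or assume that the available arms are drawn from a benign distribution. We ask whether an efficient agent can do without these assumptions.

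**Our main result is that it cannot.** Under a lattice assumption, an agent limited to time $b^{c\sqrt k/\log k}$ suffers regret at least
$$b^{1/(100\sqrt k\log k)}\sqrt{UH},$$
even with $b^{\Omega(\sqrt k/\log k)}$ users (Theorem 2). In particular, no polynomial-time agent attains the skyline plus a $\mathrm{poly}(b)\sqrt H$ cost for learning the subspace, whatever dependence on $k$ is allowed. The bound applies to all agents, including those that never estimate a subspace.

The proof encrypts the identity of the better arm inside the arm's features. Lattice decryption is approximately linear on most ciphertexts, but a bandit instance must be exactly linear on all of them. We remove the small errors by encrypting corrections under further keys. We remove the rare large errors by using $k$ independent copies and giving each user a type whose copy never fails on that user's arms.

**Our second result is an algorithm with a complementary guarantee.** If users arrive in sessions, then $b^{O(k)}$ operations per round and $b^{O(k)}$ users suffice, up to logarithms, to match the skyline for any decision sets of bounded size (Theorem 6). No diversity or conditioning assumption is needed.

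Section 2 gives the model and reviews earlier work. Section 3 presents the lower bound, Section 4 presents the algorithm, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Framework

Each user $u\in[U]$ has a parameter $\theta^u\in\mathbb R^b$, and these parameters lie in an unknown subspace of dimension $k<b$. In round $h\in[H]$, the agent sees a user $u_h$ and a decision set $\mathcal A_h$ of at most $K$ vectors in the unit ball. It plays $x_h\in\mathcal A_h$ and observes
$$X_h=\langle x_h,\theta^{u_h}\rangle+\eta_h,$$
where the $\eta_h$ are independent $N(0,1)$ variables. The parameters, arrivals and decision sets are fixed before play. The regret is
$$R_H=\mathbb E\sum_{h=1}^H\Big(\max_{x\in\mathcal A_h}\langle x,\theta^{u_h}\rangle-\langle x_h,\theta^{u_h}\rangle\Big).$$
We assume that $b,U\le H$ and that mean rewards lie in $[-1,1]$. Our upper bounds allow $\|\theta^u\|\le H$, while our lower bound uses unit vectors. Logarithms are natural.

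**Sources and targets.** In the one-source model of [1], the target parameter is $D_T\alpha^u+D_G\psi^u$. Here $\alpha^u\in\mathbb R^a$ is the observed source parameter, and $\psi^u$ has dimension $k=(1-\kappa)b$, where $\kappa$ is the common information. The arm map $x\mapsto(1,\alpha^u)\otimes x$, rescaled, turns this into our model with dimension $(a+1)b$ and rank $k+1$. Their model with $T$ targets and rank $r$ becomes ours, with dimension $Tb$ and rank $r$, under $x\mapsto e_t\otimes x$.

Conversely, our model with $\|\theta^u\|\le1$ is their many-target model with $T=1$. It is also a one-source model with $\kappa=1-k/b$: let the target matrix be the identity, and let the rows of the source matrix span the complement of the subspace, so that $\alpha^u=0$. Both of our results therefore apply to both of their models.

**Baseline and skyline.** For constant $K$, solving each user separately gives regret $\tilde O(\sqrt{bUH})$. Doing so inside the true subspace gives the skyline $\tilde O(\sqrt{kUH})$ [10, 12]. Without computational limits, $b$ users are enough to match it.

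**Theorem 1 (Statistical Bound).** *There is an agent with $R_H=O\big(\sqrt{Kk(U+b)H\log H}\big)$.*

This is an instance of the known reduction from contextual bandits to regression [10]. We record it for comparison.

### 2.2 Related Work

**Multi-Task Linear Bandits.** Hu et al. [2] handle arbitrary decision sets, with regret $\tilde O(\sqrt{bkUH}+b\sqrt{kH})$, using an inefficient algorithm. Bounds with a skyline leading term are known for ellipsoidal decision sets [3, 4, 7] and under distributional assumptions on the arms [3, 5, 6]. The analysis in [1] explores with Gaussian arms. Online clustering of bandits [9] also uses random arms.

**Efficient Lifelong Learning.** Duong, Wang and Zhang [8] recently gave a polynomial-time algorithm without task diversity, for users who arrive in sessions and share an ellipsoidal decision set. Its regret is $\tilde O(k\sqrt{UH}+bH^{2/3}+Ub^2+kH/U)$, and they propose removing the ellipsoid assumption. Theorem 2, with $U=b^6$ and $H=b^{10}$, shows that under our assumption this guarantee cannot extend to arbitrary changing decision sets.

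**Hardness of Learning.** Deriving hardness of learning from decryption goes back to Kearns and Valiant [18]. We use the continuous learning with errors (CLWE) problem of Bruna et al. [14]. Song, Zadik and Bruna [15] connect it to learning a cosine. The closest technique to ours is that of Tiegel [16], who, like Daniely [17], uses a low-degree polynomial that is correct outside a small tail to prove hardness of *agnostic* learning. Lemma 4 adapts these ideas. Our contribution is the passage to an exactly realizable model of constant rank. The correction step uses the greedy expansion familiar from beta-encoders [19].

**Contextual Bandits and Linearization.** Our algorithm uses inverse gap weighting [10, 13], an induction in the style of Simchi-Levi and Xu [11], and Auer's idea of separating data into layers to obtain independence [12]. Linearizing a rank condition through minors is classical, and is used in algebraic attacks on MinRank [20].

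## 3 Two Arms, Few Types, Many Users

Let $w$ be uniform on the unit sphere of $\mathbb R^n$, and put $\nu=\sqrt{8\pi n}$. A *CLWE sample* with key $w$ is a pair $(g,\varphi)$ with
$$g\sim N(0,I_n),\qquad \zeta\sim N(0,n^{-2}),\qquad \varphi=\nu\langle g,w\rangle+\zeta \pmod{2\pi}.$$
In a *null sample*, $\varphi$ is uniform and independent of $g$.

**Assumption (Exponential Hardness of CLWE).** There is $c_0>0$ such that, for all large $n$, no randomized circuit of size $2^{c_0n}$ distinguishes independent CLWE samples with a common key from null samples with advantage $n^{-3}$.

In the notation of [14], the parameters are $\gamma=2\sqrt n$ and $\beta=1/(\sqrt{2\pi}\,n)$. For these parameters, [14] gives a quantum reduction to CLWE from approximating worst-case lattice problems within polynomial factors; see also [16]. We use the assumption only as stated. As is customary for CLWE, we suppress the rounding of real numbers.

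Call an instance *simple* if the following hold:

- Every decision set has the form $\{x,-x\}$.
- Every $\theta^u$ is one of $k$ orthonormal vectors.
- Each of these vectors is held by at least $U/(2k)$ users.

Thus the users in a simple instance are both diverse and well clustered. Call an arrival order *balanced* if every user appears $H/U$ times. This allows sessions, round-robin arrivals, and an initial beta group as in [1].

**Theorem 2 (Hardness of the Skyline).** *Under the assumption, there is $c>0$ such that the following holds for all large $b$. Let $2500\le k\le\log b$ and $U\ge b$, and let $H$ be a multiple of $U$ with*
$$b^3U\le H\le b^{c\sqrt k/\log k}.$$
*For every balanced arrival order and every agent with total running time at most $b^{c\sqrt k/\log k}$, some simple instance with that order has*
$$R_H\ge b^{1/(100\sqrt k\log k)}\sqrt{UH}.$$

On the same instances, Theorem 1 gives regret $O(\sqrt{kUH\log H})$. The obstacle is therefore purely computational.

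**Corollary 3.** *Under the assumption, there is no constant $C$ and function $f$ for which an agent running in time $f(k)(bH)^C$ guarantees*
$$R_H\le f(k)\,(\log H)^C\big(\sqrt{UH}+b^C\sqrt H\big)$$
*on all simple instances.*

**Decrypting with an Inner Product.** To encrypt $s\in\{\pm1\}$ under $w$, draw a CLWE sample and add $\pi$ to $\varphi$ if $s=-1$. Fix a degree $D$ with $6\le D\le n$. Call the encryption *good* if
$$|\nu\langle g,w\rangle|\le D/4,\qquad |\zeta|\le 1/2,\qquad \|g\|\le2\sqrt n.$$
This event does not involve $s$, and its probability does not depend on $w$.

**Lemma 4.** *Let $N=\lceil(30n/D)^D\rceil$. There are maps $\Phi,\Psi$ into $\mathbb R^N$, computable in time $\mathrm{poly}(N)$, with $\|\Phi\|\le N$ and $\|\Psi(w)\|=\sqrt D$, such that every good encryption $\mathsf c$ of $s$ under $w$ satisfies*
$$|\langle\Phi(\mathsf c),\Psi(w)\rangle-s|\le1/4.$$
*An encryption is good with probability at least $1-5e^{-D^2/(805n)}$.*

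**Removing the Small Errors.** Draw independent keys $w_{l,r}$ for $l\in[k]$ and $0\le r<4n$. Put
$$m=\lfloor e^{D^2/(2000n)}\rfloor,\qquad \tau=\lceil H/(Um)\rceil,\qquad \varepsilon=\tau^{-1/2}.$$
For each user $u$ and each $j\in[m]$, draw an independent uniform sign $s_{uj}$. For each $l$, start from $\rho_0=s_{uj}$. For $r=0,\dots,4n-1$, let $\mathsf c^{uj}_{l,r}$ be a fresh encryption of $\operatorname{sign}(\rho_r)$ under $w_{l,r}$, with $\operatorname{sign}(0)=1$, and set
$$\rho_{r+1}=\rho_r-(2/3)^r\langle\Phi(\mathsf c^{uj}_{l,r}),\Psi(w_{l,r})\rangle. \tag{1}$$
Each level corrects the error left by the earlier ones. The message at a level depends only on earlier keys, so no key ever encrypts information about itself.

Index blocks of $N$ coordinates by $(l,r)$, and define
$$x_{uj}=\varepsilon\sqrt{4nD}\,\bigoplus_{l,r}(2/3)^r\Phi(\mathsf c^{uj}_{l,r}),\qquad v_l=\frac1{\sqrt{4nD}}\bigoplus_{l',r}\mathbb 1[l'=l]\,\Psi(w_{l,r}), \tag{2}$$
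padded with zeros to dimension $b$. User $u$ cycles through the decision sets $\{x_{uj},-x_{uj}\}$, and so sees each at most $\tau$ times.

**Removing the Large Errors.** We cannot discard the bad ciphertexts. If we did, one linear function would decrypt everything, and ordinary regression would find it. We keep them and choose the user's type instead. Call $l$ *valid* for $u$ if all $4nm$ encryptions $\mathsf c^{uj}_{l,r}$ are good. Set $\theta^u=v_l$ for a uniformly random valid $l$, or for a uniform $l\in[k]$ if none is valid. All valid types give almost the same rewards, so the rewards reveal almost nothing about this choice.

**Proposition 5 (The Reduction).** *Let $n$ be large, and suppose that*
$$100\sqrt{n\log n}\le D\le n,\qquad \frac{2500\,n^2}{D^2}\le k\le n,\qquad 4n^2N\le b\le U,\qquad b^3U\le H\le2^n.$$
*Suppose an agent with running time $\mathcal T$ has regret below $\frac14\sqrt{mUH}$ on every simple instance with a given balanced order. Then a circuit of size $\mathrm{poly}(\mathcal T,H)$ distinguishes CLWE from null samples with advantage $n^{-3}$.*

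**A Weaker Assumption.** Suppose CLWE is hard only for circuits of size $2^{n^a}$, for some $a\in(1/2,1)$. Apply Proposition 5 with $D=\lceil n^{a'}\rceil$ for some $a'\in(1/2,a)$, with $k=n$ and $b=4n^2N$, and with $U,H$ polynomial in $b$. Then $\log b=O(D\log n)=o(n^a)$, while $m$ exceeds every polynomial in $k$ and $\log H$. Hence Corollary 3 still holds for polynomial $f$.

## 4 Any Arms, Fixed Rank, Many Users

In Theorem 2, the rank must grow with the exponent of the agent's resources. We now show that this cannot be avoided. We say that users *arrive in sessions* if each user's rounds are consecutive. Sessions may have different lengths.

**Theorem 6 (The Skyline at Fixed Rank).** *If users arrive in sessions, there is an agent that uses $Kb^{O(k)}+O(\log H)$ real operations per round and has*
$$R_H=O\Big(\underbrace{\sqrt{KkUH\log H}}_{\text{skyline for bounded }K}+\underbrace{k\,b^{k/2+1}\sqrt{KH}\,\log H}_{\text{cost of learning the subspace}}\Big).$$

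**From Recommending to Forecasting.** A *forecaster* receives a user $u_h$ and an available arm $x_h$, predicts $\hat f_h\in[-1,1]$, and then sees the reward. It has *error* $\mathcal E\ge1$ if
$$\mathbb E\sum_h(\hat f_h-\langle x_h,\theta^{u_h}\rangle)^2\le\mathcal E$$
for every subsequence of rounds and every choice of arms that is fixed in advance.

**Lemma 7.** *A forecaster with error $\mathcal E$ yields an agent with $R_H=O(\sqrt{KH\mathcal E})$. The agent keeps $O(\log H)$ copies of the forecaster. In each round it requests at most $K$ predictions and updates one copy.*

**Linearizing the Subspace.** Let $p\in\bigwedge^k\mathbb R^b$ be the wedge product of an orthonormal basis of the true subspace. Every user satisfies $\theta^u\wedge p=0$, which is linear in $p$. We maintain a positive definite matrix $A$ on $\bigwedge^k\mathbb R^b$ that grows in directions violating these equations.

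For $V\succ0$, give each exterior power the inner product
$$\langle y_1\wedge\dots\wedge y_j,\;z_1\wedge\dots\wedge z_j\rangle_V=\det(y_i^\top Vz_{i'})_{i,i'}.$$
Write $\iota_x$ for contraction with the functional $\langle x,\cdot\rangle$. Set
$$\lambda=H^{-3},\qquad L=1+k\log(1+H^4),\qquad \alpha=1/(Lb^2).$$

> **Algorithm 1.** Start with $A=I$. In each session, number the rounds $t=1,\dots,\tau$ and proceed as follows.
>
> 1. Factor $W=A^{-1}=\sum_i\omega_i\omega_i^\top$.
> 2. Maintain $V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$, $\;z_t=\sum_{s\le t}x_sX_s$, $\;F_t=\sum_i\|\omega_i\|_{V_t}^2$, and the matrix $S_t$ defined by
> $$x^\top S_tx'=F_t^{-1}\sum_i\langle\iota_x\omega_i,\iota_{x'}\omega_i\rangle_{V_t}.$$
> 3. Clip $x_t^\top S_{t-1}z_{t-1}$ and $x_t^\top V_{t-1}^{-1}z_{t-1}$ to $[-1,1]$. Combine them by exponential weights (Lemma 9), restarted for each session.
> 4. When the session ends, define the symmetric matrix $M(\theta)$, which is quadratic in $\theta$, by
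> $$\omega^\top M(\theta)\omega=\sum_{t=1}^\tau F_t^{-1}\|\iota_{x_t}(\theta\wedge\omega)\|_{V_{t-1}}^2.$$
> Let $\hat\theta=V_\tau^{-1}z_\tau$, and let $M_0=\mathbb E\,M(\xi)$ for $\xi\sim N\big(0,V_\tau^{-1}(V_\tau-\lambda I)V_\tau^{-1}\big)$. Update
> $$A\leftarrow A+\alpha\big(M(\hat\theta)-M_0\big).$$

If $W=pp^\top$, the first prediction in step 3 is ridge regression in the true subspace. For every $W$, it has the variance of a $k$-dimensional regression. We charge its bias to the growth of $\log\det A$. Subtracting $M_0$ removes the effect of noise on the update, which matters when a single user's signal is too weak to detect.

**Lemma 8.** *If users arrive in sessions, Algorithm 1 has error $O(LU+L^2b^{k+2})$.*

All matrices in Algorithm 1 have size $b^{O(k)}$, and $M_0$ is an explicit linear function of the covariance of $\xi$. Lemmas 7 and 8 therefore give Theorem 6.

## 5 Conclusion

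Sharing structure across users has a computational price that statistical bounds do not show. Consider two-armed instances with users arriving in sessions. Let $e(k)$ be the infimum of exponents $e$ for which time $\tilde O_k(b^e)$ per round suffices for regret $\tilde O_k(\sqrt{UH}+b^e\sqrt H)$. Under the CLWE assumption,
$$\Omega(\sqrt k/\log k)\le e(k)\le O(k).$$
Without the time limit, the exponent $1/2$ would do for every $k$. A beta group and a diverse user base do not remove the difficulty.

Three questions remain. The first is the exact growth of $e(k)$. The second is the size of the gap: our lower bound is a small power of $b$, so it neither shows that treating users separately is optimal nor excludes an efficient version of the bound in [2]. The third is whether Theorem 6 extends to interleaved users and to noise of unknown variance.

# Supplementary Material

## A Proofs Omitted from the Main Text

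### A.1 Proof of Theorem 1

We use a standard fact about exponential weights [21].

**Lemma 9.** *Suppose $J$ experts predict $\hat f_{t,i}\in[-1,1]$, after which $X_t=f_t+\eta_t$ is revealed, with $|f_t|\le1$. Let $\hat f_t$ be their average with weights proportional to $\exp\big(-\frac14\sum_{s<t}(X_s-\hat f_{s,i})^2\big)$. Then, for every $i$,*
$$\mathbb E\sum_t(\hat f_t-f_t)^2\le3\,\mathbb E\sum_t(\hat f_{t,i}-f_t)^2+12\log J.$$

*Proof.* Let $d_{t,i}=\hat f_{t,i}-f_t$, and put
$$Z_t=\frac1J\sum_i\exp\Big(-\frac14\sum_{s\le t}(d_{s,i}^2-2d_{s,i}\eta_s)\Big).$$
The weights in round $t$ are proportional to the summands of $Z_{t-1}$. For $|d|\le2$, we have $\mathbb E e^{-d^2/4+d\eta/2}=e^{-d^2/8}\le1-d^2/12$. By Jensen's inequality, the conditional mean of $\log(Z_t/Z_{t-1})$ is therefore at most $-(\hat f_t-f_t)^2/12$. Keeping only the $i$th summand shows that the final value of $\mathbb E\log Z_t$ is at least $-\log J-\frac14\mathbb E\sum_td_{t,i}^2$. Comparing the two bounds proves the lemma. ∎

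Write $\theta^u=Q\psi^u$, where $Q$ has $k$ orthonormal columns. Rounding the entries of $Q$ and of each $\psi^u$ to multiples of $H^{-4}$ changes every mean reward by $O(1/H)$. There are $\exp(O(k(U+b)\log H))$ rounded models. Lemma 9, applied to their clipped predictions, gives a forecaster with error $O(k(U+b)\log H)$. Lemma 7 completes the proof. ∎

### A.2 Proof of Lemma 4

For a ciphertext $\mathsf c=(g,\varphi)$, define
$$\Psi(w)=\bigoplus_{j=0}^{D-1}w^{\otimes j},\qquad \Phi(\mathsf c)=\mathbb 1\big[\|g\|\le2\sqrt n\big]\bigoplus_{j=0}^{D-1}\frac{\operatorname{Re}\big(e^{\mathrm i\varphi}(-\mathrm i\nu)^j\big)}{j!}\,g^{\otimes j},$$
written in orthonormal bases of the symmetric tensors. The dimension is $\binom{n+D-1}{D-1}\le(2en/D)^D\le N$, and $\|\Psi(w)\|^2=D$. Whenever $\Phi\ne0$ we have $\nu\|g\|\le11n$, so
$$\|\Phi(\mathsf c)\|\le\sum_{j<D}\frac{(11n)^j}{j!}\le\Big(\frac{11n}{D}\Big)^De^D\le N.$$

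Let $y=\nu\langle g,w\rangle$. For a good encryption,
$$\langle\Phi(\mathsf c),\Psi(w)\rangle=\operatorname{Re}\Big(e^{\mathrm i\varphi}\sum_{j<D}\frac{(-\mathrm iy)^j}{j!}\Big).$$
This differs from $\cos(\varphi-y)=s\cos\zeta$ by at most $|y|^D/D!\le(e/4)^D\le1/8$. Since $\cos\zeta\ge7/8$, the total error is at most $1/4$.

By Gaussian tail bounds, the three conditions for goodness fail with probabilities at most $2e^{-D^2/(256\pi n)}$, $2e^{-n^2/8}$ and $e^{-n/2}$. Their sum is at most $5e^{-D^2/(805n)}$. ∎

### A.3 Proof of Proposition 5

Draw an instance as in Section 3. Throughout, $o(1)$ refers to $n\to\infty$.

**Step 1: the instance is simple with probability $1-o(1)$.** The vectors in (2) use $4nkN\le b$ coordinates, and the $v_l$ are orthonormal. Since $m\le b$, we have $\tau\ge b^2$ and $\varepsilon\le1/b$. Hence
$$\|x_{uj}\|\le\varepsilon\sqrt{4nD}\,\sqrt{9k/5}\;N\le3n^{3/2}N/b\le1.$$

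Given the keys, the goodness events are independent and equally likely. The users' types are therefore independent and uniform on $[k]$. By a Chernoff bound, every type has at least $U/(2k)$ users, except with probability $ke^{-U/(8k)}=o(1)$.

**Step 2: every user decodes correctly.** A given type is invalid for a given user with probability at most
$$20nm\,e^{-D^2/(805n)}\le e^{-D^2/(2000n)}.$$
Here we used $D^2/n\ge10^4\log n$ and $\frac1{805}-\frac1{1000}>2\cdot10^{-4}$. Validity is independent across types. So the probability that some user has no valid type is at most
$$Ue^{-kD^2/(2000n)}\le2^ne^{-5n/4}=o(1).$$
Let $\mathcal G$ be the event that the instance is simple and every user has a valid type. Then $\Pr[\mathcal G]=1-o(1)$.

For a valid type, we claim that $|\rho_r|\le2(2/3)^r$ in (1). This holds at $r=0$. If it holds at $r$, then $|\rho_r-(2/3)^r\operatorname{sign}\rho_r|\le(2/3)^r$. Lemma 4 then gives $|\rho_{r+1}|\le\frac54(2/3)^r\le2(2/3)^{r+1}$.

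By (1) and (2), $\langle x_{uj},v_l\rangle=\varepsilon(s_{uj}-\rho_{4n})$. Thus, on $\mathcal G$,
$$|\langle x_{uj},\theta^u\rangle-\varepsilon s_{uj}|\le2\varepsilon\,4^{-n}\qquad\text{for all }u,j. \tag{3}$$

**Step 3: three experiments.** When offered $\{x_{uj},-x_{uj}\}$, the agent picks a sign $a_h$ and plays $a_hx_{uj}$. Let $Z$ be the fraction of rounds with $a_h\ne s_{uj}$. We compare its mean in the following experiments.

- Experiment 0 is the real interaction.
- Experiment 1 has the same arms, but the reward is $\varepsilon a_hs_{uj}+\eta_h$.
- Experiment 2 is Experiment 1 with every ciphertext replaced by an independent null sample.

Condition on an outcome of the construction in $\mathcal G$. By (3) and the chain rule, the Kullback–Leibler divergence between the transcripts of Experiments 0 and 1 is at most $2H\cdot16^{-n}=o(1)$. Pinsker's inequality gives $|\mathbb E_0Z-\mathbb E_1Z|=o(1)$.

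In Experiment 2, the arms are independent of the signs. The products $a_hX_h$ in the rounds belonging to $(u,j)$ are at most $\tau$ independent $N(\varepsilon s_{uj},1)$ variables. The corresponding products in other rounds are independent of these and of $s_{uj}$. Even an agent given all of these variables misidentifies $s_{uj}$ with probability at least $\Pr[N(0,1)>\varepsilon\sqrt\tau]$. Since $\varepsilon\sqrt\tau=1$, we obtain $\mathbb E_2Z>0.158$.

**Step 4: replacing the ciphertexts.** Suppose that the distinguisher in the proposition does not exist. List the $4nk$ keys in decreasing order of $r$. Pass from Experiment 1 to Experiment 2 by replacing all ciphertexts under one key at a time, in this order.

Consider the step for $w_{l,r}$. A distinguisher draws all the signs and all the other keys itself. It can compute the messages to be encrypted under $w_{l,r}$, because they depend only on the signs and on levels $r'<r$. It encrypts them by adding $0$ or $\pi$ to its $Um$ challenge samples.

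The only other use of $w_{l,r}$ is in forming the messages at levels $(l,r')$ with $r'>r$, and those ciphertexts are already null. The rewards use only the signs. So the distinguisher can build every arm and run the agent. It outputs 1 if the agent errs in a uniformly random round.

CLWE samples reproduce the experiment before this step, and null samples reproduce the experiment after it. The circuit has size $\mathrm{poly}(\mathcal T,H)$, with the arrival order built in. Each step therefore changes $\mathbb EZ$ by less than $n^{-3}$, and $|\mathbb E_1Z-\mathbb E_2Z|\le4/n$.

**Step 5: regret.** We now have $\mathbb E_0[Z\mathbb 1_{\mathcal G}]\ge0.158-o(1)$. By (3), each error on $\mathcal G$ costs at least $(2-o(1))\varepsilon$. Also $\varepsilon H=(1-o(1))\sqrt{mUH}$, since $H/(Um)\ge b^2$. Some instance in $\mathcal G$ therefore has regret at least $(0.316-o(1))\sqrt{mUH}$. This contradicts the hypothesis on the agent. ∎

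### A.4 Proofs of Theorem 2 and Corollary 3

Set $D=\lfloor\log b/\log k\rfloor$ and $n=\lfloor D\sqrt k/50\rfloor$. Then $D\le n$ and $2500n^2/D^2\le k$. Uniformly over $2500\le k\le\log b$, as $b\to\infty$,
$$n=(1-o(1))\frac{\sqrt k\,\log b}{50\log k},\qquad \frac{D^2}n\ge(50-o(1))\frac{\log b}{\sqrt k\log k}.$$
For large $b$, these give $k\le n\le\log^2b$ and $D^2/n\ge10^4\log n$. Since $30n/D\le\sqrt k$, we also have $N\le\sqrt b+1$, and so $4n^2N\le b$.

Next, $2^n\ge b^{\sqrt k/(100\log k)}$. If $c$ is small enough in terms of $c_0$, then $H\le2^n$ and the circuit in Proposition 5 has size at most $2^{c_0n}$. No such distinguisher exists. The agent's regret on some simple instance is therefore at least
$$\tfrac14\sqrt{mUH}\ge b^{(1-o(1))/(80\sqrt k\log k)}\sqrt{UH}.$$
This proves Theorem 2.

For Corollary 3, we may assume that $C$ is a positive integer. Take $U=b^{2C}$ and $H=b^{2C+3}$, and fix $k\ge2500$ with $c\sqrt k/\log k>C(2C+4)$. For large $b$, Theorem 2 applies to the agent. Its claimed regret is $2f(k)(\log H)^C\sqrt{UH}$, which is eventually below the lower bound. ∎

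### A.5 Proof of Lemma 7

Let $J=\lceil\log_2H\rceil$, and put
$$\pi_j=\frac{2^j}{2^{J+1}-1},\qquad \gamma_j=\sqrt{KH\pi_j/\mathcal E},\qquad G=\sqrt{KH\mathcal E}.$$
Keep copies $0,\dots,J$ of the forecaster. In a given round, let $\hat f^j(x)$ be the prediction that copy $j$ would make for arm $x$, and set $\hat f^{-1}=0$. Write $\hat\Delta^j(x)=\max_{x'}\hat f^j(x')-\hat f^j(x)$.

The agent draws a layer $j\in\{0,\dots,J\}$ with probability $\pi_j$ and fixes a maximizer of $\hat f^{j-1}$. It plays each other arm with probability
$$p^j(x)=\frac1{K+\gamma_j\hat\Delta^{j-1}(x)},$$
and gives the remaining probability to the maximizer. It reports the outcome only to copy $j$. For every arm, $1/p^j(x)\le K+\gamma_j\hat\Delta^{j-1}(x)$. Moreover, $\sum_xp^j(x)\hat\Delta^{j-1}(x)\le K/\gamma_j$.

Condition on all of the agent's random seeds and on the noise in layers below $j$. By induction on the layer, the inputs to copy $j$ are then fixed, while its own noise is still independent and Gaussian. So its expected error is at most $\mathcal E$. Write $f$ for the true mean reward, and let $e^j=\sum_xp^j(x)(\hat f^j(x)-f(x))^2$. Since the layer is drawn independently of the past,
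$$\mathbb E\sum_he_h^j\le\mathcal E/\pi_j.$$

Let $\Delta$ be the true gap, and put $\mu^j=\max_x\big(|\hat f^j(x)-f(x)|-\Delta(x)/2\big)\ge0$. Applying this definition at $x$ and at the maximizers of $\hat f^j$ and $f$ gives
$$\tfrac12\Delta(x)-2\mu^j\le\hat\Delta^j(x)\le\tfrac32\Delta(x)+2\mu^j. \tag{4}$$
For every arm, the upper bound in (4) yields
$$|\hat f^j(x)-f(x)|\le\sqrt{\frac{e^j}{p^j(x)}}\le\gamma_je^j+\frac1{4\gamma_jp^j(x)}\le\gamma_je^j+\frac K{4\gamma_j}+\frac38\Delta(x)+\frac12\mu^{j-1}.$$
Hence $B_j=\mathbb E\sum_h\mu_h^j$ satisfies $B_j\le\frac12B_{j-1}+\frac54G/\sqrt{\pi_j}$. Since $B_{-1}\le H\le G/\sqrt{\pi_{-1}}$, induction gives $B_j\le5G/\sqrt{\pi_j}$. By the lower bound in (4),
$$R_H\le\sum_{j=0}^J\pi_j\Big(\frac{2KH}{\gamma_j}+4B_{j-1}\Big)\le(2+20\sqrt2)\,G\sum_{j=0}^J\sqrt{\pi_j}=O(G).\qquad∎$$

### A.6 Proof of Lemma 8

We use four standard identities. Each can be checked on basis multivectors after a change of coordinates that makes $V=I$.
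$$\iota_x(\theta\wedge\omega)=\langle x,\theta\rangle\omega-\theta\wedge\iota_x\omega,\qquad \langle\theta\wedge\chi,\omega\rangle_V=\langle\chi,\iota_{V\theta}\omega\rangle_V, \tag{5}$$
$$\|\theta\wedge\omega\|_V^2+\|\iota_{V\theta}\omega\|_V^2=\|\theta\|_V^2\|\omega\|_V^2,\qquad \|\omega\|^2_{V+xx^\top}=\|\omega\|_V^2+\|\iota_x\omega\|_V^2. \tag{6}$$
The first identity in (6) gives $0\preceq S_t\preceq V_t^{-1}$, and hence $S_tV_tS_t\preceq S_t$. The second gives
$$s_t:=x_t^\top S_{t-1}x_t=F_t/F_{t-1}-1.$$
Since $\lambda I\preceq V_t\preceq(\lambda+H)I$, we have $\log(F_\tau/F_0)\le L-1$.

In Steps 1–3, we fix a session and condition on the earlier ones. Then $W$, $V_t$, $S_t$ and $M(\cdot)$ are deterministic. Put $\ell(\cdot)=\operatorname{tr}(WM(\cdot))$ and $\Gamma=Lb$.

**Step 1: the size of $M$.** For any vector $\theta$, let $T_t=\sum_i\|\theta\wedge\omega_i\|_{V_t}^2$. By (6), $T_t\le\|\theta\|_{V_\tau}^2F_t$. Summation by parts gives
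$$\ell(\theta)=\sum_t\frac{T_t-T_{t-1}}{F_t}\le\frac{T_\tau}{F_\tau}+\sum_t\frac{T_{t-1}}{F_{t-1}}\Big(1-\frac{F_{t-1}}{F_t}\Big)\le L\|\theta\|_{V_\tau}^2. \tag{7}$$
Therefore $\ell_0:=\operatorname{tr}(WM_0)\le\Gamma$. Since $M_0\preceq\ell_0A$ and $\alpha\Gamma\le1/2$, the update keeps $A$ positive definite.

From now on, $\theta$ is the current user's parameter. Let $\bar\theta=\mathbb E\hat\theta=\theta-\lambda V_\tau^{-1}\theta$ and $\bar\ell=\ell(\bar\theta)$. Then
$$\|\bar\theta-\theta\|_{V_\tau}^2\le\lambda\|\theta\|^2\le1/H,\qquad \|\bar\theta\|_{V_\tau}^2\le\sum_t\langle x_t,\theta\rangle^2\le H. \tag{8}$$

**Step 2: the error in one session.** Drop the subscript $t-1$ from $S$, $V$ and $z$. The error of the first expert before clipping is
$$x_t^\top Sz-x_t^\top\theta=-\beta_t-\lambda x_t^\top S\theta+x_t^\top S\sum_{s<t}x_s\eta_s,\qquad \beta_t=x_t^\top\theta-x_t^\top SV\theta.$$
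The square of the second term is at most $\lambda\|\theta\|^2s_t\le s_t$. The third term has mean zero and variance at most $x_t^\top SVSx_t\le s_t$. By (5),
$$F_{t-1}\beta_t=\sum_i\langle\omega_i,\iota_{x_t}(\theta\wedge\omega_i)\rangle_V.$$
Cauchy–Schwarz and (6) give $\beta_t^2\le(T_t-T_{t-1})/F_{t-1}$.

If $s_t\le1$, then $F_t\le2F_{t-1}$, and the mean squared error is at most $4(T_t-T_{t-1})/F_t+3s_t$. Otherwise, clipping bounds it by 4. Now use $4\min(1,s)\le6\log(1+s)$, followed by (7) and (8). The first expert's total expected error is at most
$$4\ell(\theta)+6L\le8\bar\ell+14L.$$

The same calculation applies to the second expert with $S=V^{-1}$ and $\beta_t=0$. Its total expected error is at most $6\log(\det V_\tau/\det V_0)\le6\Gamma$. By Lemma 9, the session's expected error is
$$O\big(L+\min(\bar\ell,\Gamma)\big). \tag{9}$$

**Step 3: error forces $A$ to grow.** Let $P=W^{1/2}M(\hat\theta)W^{1/2}$ and $Q=W^{1/2}M_0W^{1/2}$, and put $Y=\operatorname{tr}P=\ell(\hat\theta)$. Both matrices are positive semidefinite, and $0\prec I-\alpha Q\preceq I$. The change in $\log\det A$ is therefore
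$$\log\det(I-\alpha Q+\alpha P)\ge\log(1-\alpha\ell_0)+\log(1+\alpha Y).$$

The variable $Y$ is a sum of squares of Gaussian variables, so $\mathbb EY^2\le3(\mathbb EY)^2$. Also $\mathbb EY=\bar\ell+\ell_0$. Choose $a\in[0,1]$ with $a\,\mathbb EY=\min(\bar\ell,\Gamma)+\ell_0\le2\Gamma$. We have
$$\log(1+\alpha Y)\ge\alpha aY-\tfrac12(\alpha aY)^2,\qquad \log(1-\alpha\ell_0)\ge-\alpha\ell_0-\alpha^2\ell_0^2.$$
It follows that
$$\mathbb E\big[\log\det A_{\rm new}-\log\det A\big]\ge\alpha\min(\bar\ell,\Gamma)-7\alpha^2\Gamma^2. \tag{10}$$

**Step 4: the true subspace limits the growth.** Given the earlier sessions, $\mathbb EA_{\rm new}=A+\alpha M(\bar\theta)$. We have $\theta\wedge p=0$, and $M(y)\preceq\ell(y)A$ for every $y$. By (7) and (8),
$$p^\top M(\bar\theta)p=p^\top M(\bar\theta-\theta)p\le(L/H)\,p^\top Ap.$$
So $\mathbb E\,p^\top Ap\le(1+1/H)^U\le e$ after every session.

Next, $F_0=\lambda^k\operatorname{tr}W\ge\lambda^k/(p^\top Ap)$. For any unit $\omega$, telescoping with (6) and using (8) gives
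$$\omega^\top M(\bar\theta)\omega\le\frac{\|\bar\theta\wedge\omega\|_{V_\tau}^2}{F_0}\le H(1+H^4)^k\,p^\top Ap.$$
Let $q=\binom bk$. Summing over sessions, the final matrix satisfies $\mathbb E\operatorname{tr}A\le q\big(1+eH^2(1+H^4)^k\big)$. By the AM–GM and Jensen inequalities, $\mathbb E\log\det A\le2qL$.

Finally, $\log\det A$ starts at zero, so summing (10) over sessions gives
$$\mathbb E\sum_u\min(\bar\ell_u,\Gamma)\le\frac{2qL}\alpha+7\alpha\Gamma^2U\le2L^2b^{k+2}+7LU.$$
Together with (9), this proves the lemma. ∎
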